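# How Many Self-Consistent Activations Are There? A Sharp Cube-Root Law and Convergence Without a Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—What becomes of the optimal activation of a trained network when the regularization is weak? For frozen weights and an $H^2$ penalty of strength $\lambda$, the critical activations solve a fixed-point equation whose uniqueness and convergence theory has been confined to large $\lambda$. We treat every $\lambda>0$. The solutions that lie in a fixed ball and have mean residual at most $\rho$ are governed by one number $\kappa$, equal to $\rho/\lambda$ for convex losses. For small $\kappa$ there is at most one solution. In general their $\varepsilon$-entropy is $O(\kappa^{1/3}\log(1/\varepsilon))$, with no dependence on sample size or width beyond the operator norms of the layers. This is sharp in $\kappa$ and $\varepsilon$: with two hidden layers, the global minimizers alone can have dimension of order $\kappa^{1/3}$. For analytic base activations and losses, damped Picard iteration converges at every $\lambda$. For the standard smooth choices, an arbitrarily small generic change of the base activation gives a unique minimizer and geometric convergence at all but finitely many $\lambda$. We also show that the contraction and convexity claims of the earlier large-$\lambda$ theorem fail for deep networks, and we recover its other conclusions.**

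***Index Terms*—activation functions, representer theorems, metric entropy, exponential splines, Łojasiewicz inequality, generic uniqueness**

## I. Introduction

The recent paper [1] designs the activation of a trained network by minimizing

$$J_\lambda(s)=\mathcal L(s)+\tfrac\lambda2\|s\|_{H^2(\mathbb R)}^2,$$

where $\mathcal L(s)$ is the empirical risk under the activation $\sigma_{\rm base}+s$. The critical points are the *self-consistent* corrections,

$$s=-\tfrac1\lambda\,G*\bar\mu_{\sigma_{\rm base}+s}. \tag{1}$$

Here $G$ is the reproducing kernel of $H^2(\mathbb R)$, and $\bar\mu$ places the backpropagated weights at the network's pre-activations. Theorem 9 of [1] asserts that, above a threshold $\lambda_0$, equation (1) has exactly one solution in a given ball and Picard iteration finds it geometrically. The landscape below $\lambda_0$ is left as an open problem.

We replace the threshold by a law valid at every $\lambda$. For a convex loss, let $\mathcal S$ be the set of solutions of (1) in a fixed ball with mean residual at most $\rho$. Then

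$$\dim\mathcal S\le C(\rho/\lambda)^{1/3},$$

and this order is attained. Uniqueness is the regime in which $\rho/\lambda$ is small.

The exponent comes from composition. A perturbation $\eta$ moves a deep pre-activation by about $\|\eta\|_\infty$, and the perturbed activation responds to that move through $\eta'$. Nonconvexity therefore enters through $\rho\|\eta\|_\infty\|\eta'\|_\infty$. With $m$ bits, a function in the unit ball of $H^2$ can be specified on an interval to accuracy $m^{-2}$, and its derivative to accuracy $m^{-1}$. The penalty dominates once $\rho m^{-3}\ll\lambda$.

*a) Contributions.*

1) **A corrected large-$\lambda$ theory (§III).** With two or more hidden layers and a mild nondegeneracy condition, $J_\lambda$ is convex on no ball about the origin, however large $\lambda$ is (Proposition 3). Uniqueness and Picard convergence for large $\lambda$ nevertheless hold (Proposition 4).

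2) **The cube-root law (§IV).** Our main result bounds the entropy of the solution set at every $\lambda$ (Theorem 7), with a matching lower bound (Theorem 9). For the square loss it gives a uniqueness threshold of the optimal order $\sqrt{\mathcal L(0)}$ as the training loss tends to zero (Corollary 8).

3) **Convergence without a threshold (§V).** Under analyticity, damped Picard iteration converges to a single solution for every $\lambda$ (Theorem 10). For generic base activations and all but finitely many $\lambda$, the minimizer is unique and a restarted iteration converges to it geometrically (Theorem 11).

*b) Relation to prior work.* The closest result is Theorem 9 of [1]. The variational problem, equation (1), existence of minimizers, and the identification of Picard iteration with gradient descent are taken from that paper. Representer theorems for compositions are due to Dinuzzo [8], Bohn, Griebel and Rieger [4], and Unser [12]. A recent version for networks of univariate kernel links is in [6]. They give a finite expansion whose length grows with the data. We bound the size of the solution set itself, independently of that length.

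Several methods are borrowed. Iterating a covering through a compact embedding is a standard way to bound the dimension of an attractor [9], and our entropy input is the theorem of Birman and Solomyak [3]. The lower bound uses exponential B-splines [13]. Convergence of descent methods from a Łojasiewicz inequality follows [2]; Isobe [11] proves such a result for a mean-field model of deep learning. Generic finiteness through Sard's theorem is in the tradition of Foias and Temam [10], and Daudin and Delarue [7] prove generic uniqueness and stability for entropic mean-field neural ODEs. The new ingredients here are the monotonicity estimate of Lemma 6, the network that saturates it, and the use of the Picard map to reduce a functional without Lipschitz gradient to finite dimensions.

*c) Organization.* §II fixes notation and the basic estimates. §III–§V state the results, and §VI discusses their scope. Appendix A contains the proofs, except for the lower-bound construction, which is in Appendix B.

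## II. Preliminaries

Let $H=H^2(\mathbb R)$, with $\|\eta\|^2=\int(\eta^2+2\eta'^2+\eta''^2)$, and let $B_R$ be its closed ball of radius $R$ about $0$. Put $G(u)=\frac14(1+|u|)e^{-|u|}$ and $G_z=G(\cdot-z)$. Then $\langle G_z,\eta\rangle=\eta(z)$, $\langle G'_z,\eta\rangle=-\eta'(z)$, and

$$\|G\|=\|G'\|=\tfrac12,\qquad \|G''\|_\infty=\tfrac14,\qquad \operatorname{Lip}(G'')=\tfrac12. \tag{2}$$

We write $[s]=\operatorname{Lip}(s')$, which may be infinite for $s\in H$.

The network has activation $\sigma_s=\sigma_{\rm base}+s$, pre-activations $z_1=W_1x+b_1$ and $z_{l+1}=W_{l+1}\sigma_s(z_l)+b_{l+1}$, and output $F_s(x)=z_L\in\mathbb R^{d_L}$. It has $N$ hidden neurons. The risk is $\mathcal L(s)=\frac1n\sum_{i=1}^n\ell_i(F_s(x_i))$, where $\ell_i=\ell(\cdot,y_i)$.

**Assumption 1.** (i) A number $A\ge1$ bounds the entries of the inputs and biases, and the absolute row sums of each $W_l$. (ii) The base activation is $C^1$, and $|\sigma_{\rm base}(0)|$, $\|\sigma_{\rm base}'\|_\infty$ and $\operatorname{Lip}(\sigma'_{\rm base})$ are at most $A$. (iii) Each $\ell_i$ is nonnegative and has a locally Lipschitz gradient.

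This assumption is in force throughout. Compared with [1], we require $\sigma_{\rm base}'$ to be Lipschitz and allow $\sigma_{\rm base}$ to be unbounded, so GELU is covered. A constant is *structural* if it depends only on $L$, $A$ and the radius $R$.

The evaluation map $(s,z)\mapsto\sigma_s(z)$ is $C^1$ on $H\times\mathbb R$, so the pre-activations and $\mathcal L$ are $C^1$ on $H$. For sample $i$, define the adjoint states by

$$p_{L-1}=W_L^\top\nabla\ell_i(F_s(x_i)),\qquad p_l=W_{l+1}^\top\big(\sigma_s'(z_{l+1})\odot p_{l+1}\big).$$

Index the $K=nN$ pairs of a sample and a hidden neuron by $a$. Let $z_a(s)$ be the corresponding pre-activation, and let $c_a(s)$ be the adjoint entry divided by $n$. The chain rule gives

$$\nabla\mathcal L(s)=\sum_a c_a(s)\,G_{z_a(s)}.$$

Thus (1) reads $s=\Phi(s)$, where $\Phi(s)=-\nabla\mathcal L(s)/\lambda=s-\nabla J_\lambda(s)/\lambda$. The *mean residual* is

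$$\operatorname{res}(s)=\frac1n\sum_i|\nabla\ell_i(F_s(x_i))|_1 .$$

**Lemma 2** (Perturbation estimates)**.** *There are structural constants $Z,C_1,C$ with the following properties. For $s\in B_R$, all pre-activations lie in $I=[-Z,Z]$. Let $s,t\in B_R$ and $\eta=t-s$, and write $|\eta|_0=\sup_I|\eta|$ and $|\eta|_1=\sup_I|\eta'|$. Then:*

*(i) $\sum_a|c_a(s)|\le C_1\operatorname{res}(s)$.*

*(ii) $|z_a(t)-z_a(s)|+|F_t(x_i)-F_s(x_i)|_\infty\le C|\eta|_0$.*

*(iii) If $[s]<\infty$, then $|F_t(x_i)-F_s(x_i)-DF_s(x_i)\eta|_\infty\le C\big(|\eta|_0|\eta|_1+(1+[s])|\eta|_0^2\big)$.*

*(iv) If $[s]<\infty$, then, with a constant $\Lambda_R$ that also depends on the losses,*
$$\sum_a|c_a(t)-c_a(s)|+\|\nabla\mathcal L(t)-\nabla\mathcal L(s)\|\le\Lambda_R(1+[s])\|\eta\|.$$

Weak convergence in $H$ implies uniform convergence on $I$. By (ii), $\mathcal L$ is weakly sequentially continuous, so $J_\lambda$ attains its minimum. Every minimizer satisfies $\|s\|^2\le2\mathcal L(0)/\lambda$. We set $M_R=\sup_{B_R}\sum_a|c_a|$, which is finite by (i).

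## III. Regularity of the Fixed-Point Map

The factor $[s]$ in Lemma 2(iv) cannot be dropped. The backward pass evaluates $s'$ at points that move with $s$, and the derivative of an $H^2$ function need not be Lipschitz.

**Proposition 3** (No ball of convexity)**.** *Suppose that, at $s=0$, some pre-activation $z_a$ differs from all the others, has $c_a\ne0$, and has $Dz_a\ne0$. Then for all $R,\lambda>0$, the map $\Phi$ is not Lipschitz on $B_R$ and $J_\lambda$ is not convex on $B_R$.*

The hypothesis holds, for example, for $F=\sigma(1+\sigma(0))$ with $\sigma_{\rm base}=0$ and loss $\frac12(F-1)^2$. This example meets the assumptions of [1], so Lemma 4 and Theorem 9(i)–(ii) of that paper do not hold as stated. The other two conclusions of the theorem can be recovered, because Lemma 2(iv) requires regularity of only one of the two points.

**Proposition 4** (Picard iteration for large $\lambda$)**.** *Let*
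$$\lambda>\max\{2\mathcal L(0)/R^2,\ M_R/(2R),\ \Lambda_R(1+R/2)\}.$$
*Then $J_\lambda$ has a unique global minimizer $s^\star$, and it is the only solution of (1) in $B_R$. Moreover $\Phi(B_R)\subset B_R$, and for all $t\in B_R$,*
$$\|\Phi(t)-s^\star\|\le\lambda^{-1}\Lambda_R(1+R/2)\,\|t-s^\star\|.$$

For smaller $\lambda$ we use the *damped iteration*

$$s_{k+1}=(1-\tau)s_k+\tau\Phi(s_k),\qquad s_0\in H,\quad [s_0]<\infty. \tag{3}$$

The starting point may be $0$ or any finite combination of kernels. For $\theta=(w,z)\in\mathbb R^{2K}$ put $s_\theta=\sum_aw_aG_{z_a}$, and let $\Theta(s)=(-c(s)/\lambda,\,z(s))$. Then $\Phi(s)=s_{\Theta(s)}$.

Given $s_0$, set $R_0=1+\sqrt{2J_\lambda(s_0)/\lambda}$ and $M=M_{R_0}/\lambda$, and take $Z$ from Lemma 2 at radius $R_0$. Define

$$\Omega=\{(w,z):|w|_1\le M,\ |z|_\infty\le Z\},$$
$$\mathcal K=\{s:\|s\|\le\max(R_0,M),\ [s]\le\max([s_0],M)\}.$$

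By Lemma 2(iv), $\nabla J_\lambda$ has a Lipschitz constant $\Lambda\ge\lambda$ on the convex set $\mathcal K$. We always take $0<\tau\le\lambda/\Lambda$.

The *restarted iteration* uses a fixed dense sequence $(\omega_k)$ in $\Omega$. After step (3), it replaces $s_{k+1}$ by $s_{\omega_k}$ whenever that lowers $J_\lambda$.

**Lemma 5** (Descent at every $\lambda$)**.** *For either iteration, put $g_k=\|\nabla J_\lambda(s_k)\|$.*

*(i) We have $s_k,\Phi(s_k)\in\mathcal K$, $\Theta(s_k)\in\Omega$, and $J_\lambda(s_{k+1})\le J_\lambda(s_k)-\frac{\tau}{2\lambda}g_k^2$.*

*(ii) The sequence $(s_k)$ is precompact in $H$. Its cluster points lie in $\mathcal K$, solve (1), and have the value $J_\infty=\lim J_\lambda(s_k)$.*

*(iii) If $\|s_k-s^\star\|=O(g_k)$ for some $s^\star$, then $s_k\to s^\star$ geometrically.*

## IV. The Cube-Root Law

Fix $R>0$ and $\rho\ge0$. Choose $\nu\ge0$ such that

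$$\langle\nabla\ell_i(v)-\nabla\ell_i(v'),v-v'\rangle\ge-\nu|v-v'|_\infty^2$$

for all outputs $v,v'$ produced at $x_i$ by elements of $B_R$. Such a $\nu$ exists by Assumption 1, and for convex losses we take $\nu=0$. Define

$$\kappa=\frac{\rho+\nu}{\lambda},\qquad \mathcal S_\lambda(R,\rho)=\{s\in B_R: s=\Phi(s),\ \operatorname{res}(s)\le\rho\}.$$

Let $\mathcal N(E,\varepsilon)$ be the least number of sets of $H$-diameter at most $\varepsilon$ that cover $E$.

### A. The upper bound

The following estimate takes the place of strong convexity.

**Lemma 6** (Monotonicity up to a compact term)**.** *Let $\mathcal D$ be the set of $s\in B_R\cap C^2$ with $\operatorname{res}(s)\le\rho$ and $\operatorname{Lip}(s'')\le C_1\kappa$. Then $\mathcal S_\lambda(R,\rho)\subset\mathcal D$. For $s,t\in\mathcal D$ and $\eta=t-s$, with a structural $C$,*

$$\frac1\lambda\langle\nabla J_\lambda(t)-\nabla J_\lambda(s),\eta\rangle\ge\|\eta\|^2-C\kappa\Big(|\eta|_0|\eta|_1+(1+\kappa^{1/3})|\eta|_0^2\Big). \tag{4}$$

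**Theorem 7** (Cube-root law)**.** *There are structural constants $\kappa_0,C>0$ such that, for every $\lambda>0$:*

*(i) If $\kappa\le\kappa_0$, then $\mathcal S_\lambda(R,\rho)$ has at most one element.*

*(ii) For every $\kappa$ and every $0<\varepsilon\le R$,*
$$\log\mathcal N\big(\mathcal S_\lambda(R,\rho),\varepsilon\big)\le C\kappa^{1/3}\log\frac{4R}{\varepsilon}.$$

*In particular, the upper box dimension of $\mathcal S_\lambda(R,\rho)$ is at most $C\kappa^{1/3}$.*

Taking $\rho=\sup_{B_R}\operatorname{res}$ shows that the set of all self-consistent corrections in $B_R$ has dimension $O(\lambda^{-1/3})$. The representer formula alone places them in a family with $2nN$ parameters. If $\mathcal L$ attains its infimum at some $s^\dagger$, as it does for the square loss when the data can be interpolated, then the single ball of radius $\|s^\dagger\|$ contains all global minimizers for all $\lambda$.

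For convex losses, the curvature of the loss does not enter $\kappa$. A well-trained network therefore needs little regularization.

**Corollary 8** (A threshold that vanishes with the training loss)**.** *Let the losses be convex, let $\kappa_0$ correspond to $R=1$, and put $\rho_0=\sup\{\operatorname{res}(s):J_\lambda(s)\le J_\lambda(0)\}$. Suppose*
$$\lambda\ge\max\{2\mathcal L(0),\ \rho_0/\kappa_0\}.$$
*Then exactly one solution of (1) has $J_\lambda\le J_\lambda(0)$. It is the global minimizer, and (3) started at $0$ converges to it geometrically. For the square loss $\frac12|F-y|_2^2$ one has $\rho_0\le\sqrt{2d_L\mathcal L(0)}$. For softmax cross-entropy with class labels one has $\rho_0\le2\mathcal L(0)$.*

### B. Sharpness

With one hidden layer and a convex loss, $J_\lambda$ is strongly convex. Two hidden layers already saturate Theorem 7.

**Theorem 9** (The law is attained by global minimizers)**.** *There are absolute constants $A,C,c>0$ with the following property. Let $\lambda,\rho>0$ and $\kappa=\rho/\lambda\ge C$. There is a network with two hidden layers, $O(\kappa^{1/3})$ neurons, scalar output and one training input for which the statements below hold, with the square loss and with Assumption 1 satisfied. Here $\mathcal M$ is the set of global minimizers of $J_\lambda$ on $H$ that belong to $\mathcal S_\lambda(1,\rho)$.*

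*(i) For $\sigma_{\rm base}=0$ and a suitable label, $\log\mathcal N(\mathcal M,c)\ge c\kappa^{1/3}$.*

*(ii) For a suitable compactly supported $\sigma_{\rm base}\in C^2$ and a suitable label,*
$$\log\mathcal N(\mathcal M,\varepsilon)\ge c\kappa^{1/3}\log\frac1{14\varepsilon}\qquad\text{for all }0<\varepsilon<\tfrac1{14}.$$

*Moreover, one fixed network of this type, with $\sigma_{\rm base}=0$, has for every $\lambda>0$ a label for which $\lambda\ge c\sqrt{\mathcal L(0)}$ and the global minimizer is not unique.*

The last assertion shows that the order $\sqrt{\mathcal L(0)}$ in Corollary 8 is optimal.

## V. Convergence Without a Threshold

Lemma 5 gives only subsequential convergence. The usual Łojasiewicz argument does not apply directly, since $J_\lambda$ is not smooth on $H$ and the iterates accumulate knots without bound. However, $\Phi(s)$ has at most $K$ knots and lies at distance $\|\nabla J_\lambda(s)\|/\lambda$ from $s$. This is close enough to transfer a finite-dimensional gradient inequality.

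**Theorem 10** (Convergence for every $\lambda$)**.** *Suppose $\sigma_{\rm base}$ and the $\ell_i$ are real analytic. For every $\lambda>0$, the damped iteration (3) has finite length and converges in $H$ to a solution $s_\infty$ of (1). Moreover $\|s_k-s_\infty\|=O(k^{-p})$ for some $p>0$.*

By Theorem 9, uniqueness cannot hold for every instance. It does hold generically. Let

$$V=\{e^{-u^2}\pi(u):\ \pi\text{ a polynomial of degree}<2K\}.$$

Call the problem *tame* if $\sigma_{\rm base}$ and the $\ell_i$ are $C^2$ and definable in an o-minimal expansion of the real exponential field [14]. GELU, SiLU, softplus and tanh, with the square loss or cross-entropy, give analytic problems. They also give tame ones, because Pfaffian functions such as $\exp$ and $\operatorname{erf}$ generate an o-minimal structure [15].

**Theorem 11** (Generic uniqueness and geometric convergence)**.** *Let the problem be tame, and replace $\sigma_{\rm base}$ by $\sigma_{\rm base}+\xi$. For almost every $\xi\in V$, the following hold for all but finitely many $\lambda>0$.*

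*(i) Equation (1) has finitely many solutions in $H$, and exactly one is a global minimizer.*

*(ii) From every $s_0$ with $[s_0]<\infty$, the damped iteration converges geometrically to a solution.*

*(iii) From every such $s_0$, the restarted iteration converges geometrically to the global minimizer.*

*For any prescribed $\lambda>0$, the same conclusions hold for almost every $\xi\in V$.*

The weights, inputs and labels are arbitrary, and $\xi$ may be as small as desired.

## VI. Discussion

*a) What the results establish.* On a fixed ball, the worst-case entropy of the set of self-consistent activations is determined up to constants at every regularization strength. The set has at most one point when $\kappa$ is small, and its dimension can then grow like $\kappa^{1/3}$ but no faster. Under the hypotheses of §V, the iteration continues to converge beyond the uniqueness regime, and multiple minimizers are exceptional.

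*b) Limitations.* The constants depend on the depth, the radius and the row sums of the weights, and row sums may grow with width in practice. We have not optimized these dependences. The lower bound uses a constructed network, and we make no empirical claim about trained ones. The rates and prefactors in §V depend on the instance; in particular, Theorem 11(iii) gives no uniform bound on the wait for a successful restart. Generic uniqueness with the base activation fixed and only the weights perturbed remains open.

## Appendix A: Proofs

We abbreviate $J=J_\lambda$. Constants are structural in the proofs of Lemma 2(i)–(iii), Lemma 6 and Theorem 7. Elsewhere in this appendix they may depend on the whole instance, but not on $k$.

*Proof of Lemma 2.* By (2), $|\sigma_s(0)|$ and $\|\sigma_s'\|_\infty$ are at most $A+R/2$. Induction over the layers gives $Z$. Since $|W_l^\top v|_1\le A|v|_1$, the adjoint recursion gives (i).

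Let $z$ and $\tilde z$ be the values of one pre-activation under $s$ and $t$. Then
$$|\sigma_t(\tilde z)-\sigma_s(z)|\le|\eta|_0+(A+R/2)|\tilde z-z|,$$
which gives (ii) by induction.

For (iii), write
$$\sigma_t(\tilde z)-\sigma_s(z)-\sigma_s'(z)(\tilde z-z)-\eta(z)=\big(\sigma_s(\tilde z)-\sigma_s(z)-\sigma_s'(z)(\tilde z-z)\big)+\big(\eta(\tilde z)-\eta(z)\big).$$
By (ii), this has modulus at most $e:=C(1+[s])|\eta|_0^2+C|\eta|_0|\eta|_1$. The remainders $r_l=|z_l(t)-z_l(s)-Dz_l(s)\eta|_\infty$ therefore satisfy $r_1=0$ and $r_{l+1}\le A\big((A+R/2)r_l+e\big)$. This proves (iii).

For (iv), note that
$$|\sigma_t'(\tilde z)-\sigma_s'(z)|\le|\eta|_1+(A+[s])|\tilde z-z|\le C(1+[s])\|\eta\|.$$
The gradients $\nabla\ell_i$ are bounded and Lipschitz on the bounded set of outputs. Subtracting the two adjoint recursions gives the bound on $\sum_a|c_a(t)-c_a(s)|$. The bound on the gradients then follows from (ii), $\|G_z\|=\frac12$ and $\|G_{\tilde z}-G_z\|\le\frac12|\tilde z-z|$. □

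*Proof of Proposition 3.* Choose $\eta\in C_c^\infty$ with $Dz_a(0)\eta=1$. Let $\chi\in C_c^\infty$ equal $1$ near $z_a(0)$ and vanish near the other pre-activations. Put
$$w(u)=-\epsilon\operatorname{sgn}(c_a(0))\,|u-z_a(0)|^{7/4}\chi(u).$$
Then $w\in H$, and $\|w\|<R$ for small $\epsilon>0$.

Both $w$ and $w'$ vanish at every pre-activation of the base network. Hence all pre-activations, their differentials and the adjoint weights are the same at $rw$ as at $0$, for $0\le r\le1$. By continuity and compactness of this segment, as $t\to0$,
$$z_a(rw+t\eta)=z_a(0)+t+o(t),\qquad c_a(rw+t\eta)=c_a(0)+o(1),$$
uniformly in $r$. The other pre-activations stay outside the support of $w$. Therefore
$$\mathcal L(w+t\eta)-\mathcal L(t\eta)=\int_0^1\langle\nabla\mathcal L(rw+t\eta),w\rangle\,dr=-\epsilon|c_a(0)|\,|t|^{7/4}(1+o(1)).$$
Lemma 2(iv) at $s=0$ gives $\mathcal L(t\eta)+\mathcal L(-t\eta)-2\mathcal L(0)=O(t^2)$. Thus
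$$J(w+t\eta)+J(w-t\eta)-2J(w)=-2\epsilon|c_a(0)|\,|t|^{7/4}(1+o(1)).$$
Convexity would make the left side nonnegative, and a Lipschitz $\Phi$ would make it $O(t^2)$. □

*Proof of Proposition 4.* On $B_R$, (2) gives $\|\Phi(t)\|\le M_R/(2\lambda)\le R$ and $[\Phi(t)]\le M_R/(4\lambda)\le R/2$. Any global minimizer $s^\star$ lies in $B_R$ and equals $\Phi(s^\star)$, so $[s^\star]\le R/2$. Lemma 2(iv) at $s=s^\star$ gives the stated inequality. Its factor is less than $1$, which excludes any other fixed point in $B_R$. □

*Proof of Lemma 5.* (i) By (2), $s_\theta\in\mathcal K$ for all $\theta\in\Omega$. Suppose $s_k\in\mathcal K$ and $J(s_k)\le J(s_0)$. Then $s_k\in B_{R_0}$, so $\Theta(s_k)\in\Omega$ and $\Phi(s_k)\in\mathcal K$. Step (3) stays in $\mathcal K$ by convexity. It is a gradient step of size $\tau/\lambda\le1/\Lambda$, so it lowers $J$ by at least $\tau g_k^2/(2\lambda)$. A restart stays in $\mathcal K$ and lowers $J$ further.

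(ii) Since $J\ge0$, part (i) gives $g_k\to0$, and so $s_k-s_{\Theta(s_k)}\to0$. The set $\{s_\theta:\theta\in\Omega\}\subset\mathcal K$ is compact, and $J$ and $\nabla J$ are continuous. The claims follow.

(iii) The hypothesis gives $s_k\to s^\star$, so (ii) applies to $s^\star$. With $e_k=J(s_k)-J_\infty\ge0$, for large $k$,
$$e_k\le\tfrac\Lambda2\|s_k-s^\star\|^2\le Cg_k^2\le C'(e_k-e_{k+1}).$$
Hence $e_k$ decays geometrically, and so does $\|s_k-s^\star\|^2=O(e_k)$. □

*Proof of Lemma 6.* If $s\in B_R$ and $\operatorname{res}(s)\le\rho$, then (2) and Lemma 2(i) give
$$\operatorname{Lip}(\Phi(s)'')\le C_1\kappa. \tag{5}$$
This proves the inclusion.

Let $s\in\mathcal D$ and $y=|s''(u)|$. If $\kappa>0$, then $|s''(u+v)|\ge y-C_1\kappa|v|$, so $R^2\ge\int s''^2\ge2y^3/(3C_1\kappa)$. If $\kappa=0$, then $s''$ is constant and square integrable, hence zero. In either case
$$[s]\le C\kappa^{1/3}.$$

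Put $\Delta_i=F_t(x_i)-F_s(x_i)$. Apply Lemma 2(iii) at $s$ and at $t$. Both $DF_s(x_i)\eta$ and $DF_t(x_i)\eta$ differ from $\Delta_i$, in the maximum norm, by at most
$$e=C\big(|\eta|_0|\eta|_1+(1+\kappa^{1/3})|\eta|_0^2\big).$$
Consequently
$$\begin{aligned}\langle\nabla\mathcal L(t)-\nabla\mathcal L(s),\eta\rangle&\ge\frac1n\sum_i\big\langle\nabla\ell_i(F_t(x_i))-\nabla\ell_i(F_s(x_i)),\Delta_i\big\rangle-2\rho e\\&\ge-C\nu|\eta|_0^2-2\rho e.\end{aligned}$$
Add $\lambda\|\eta\|^2$ and divide by $\lambda$. □

*Proof of Theorem 7.* (i) We have $|\eta|_0,|\eta|_1\le\frac12\|\eta\|$. So there is a structural $\kappa_0>0$ such that the right side of (4) is at least $\frac12\|\eta\|^2$ when $\kappa\le\kappa_0$. For two solutions the left side vanishes, so they coincide.

(ii) By (i) we may assume $\kappa>\kappa_0$. By (4), the difference $\eta$ of any two elements of $\mathcal S=\mathcal S_\lambda(R,\rho)$ then satisfies
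$$\|\eta\|^2\le C\big(\kappa|\eta|_0|\eta|_1+\kappa^{4/3}|\eta|_0^2\big). \tag{6}$$

We use the following case of the Birman–Solomyak theorem [3]. For $j\in\{1,2\}$ and every integer $m\ge1$, the unit ball of $H^j(I)$ can be covered by $2^m$ sets of diameter at most $C_Im^{-j}$ in the uniform norm.

Let $E\subset\mathcal S$ have diameter at most $d$, so that a translate of $E$ lies in $B_d$. Apply the theorem with $j=2$ to the functions in this translate and with $j=1$ to their derivatives, and intersect the two covers. This divides $E$ into at most $4^m$ subsets, within each of which differences satisfy $|\eta|_0\le Cdm^{-2}$ and $|\eta|_1\le Cdm^{-1}$. By (6), each subset has squared diameter at most
$$Cd^2\big(\kappa m^{-3}+(\kappa m^{-3})^{4/3}\big).$$
This is at most $d^2/4$ for $m=\lceil C'\kappa^{1/3}\rceil$ with a large structural $C'$. Since $\kappa>\kappa_0$, we have $m\le C''\kappa^{1/3}$.

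Start from $E=\mathcal S$ and $d=2R$, and subdivide $k=\lceil\log_2(2R/\varepsilon)\rceil$ times. This gives $\mathcal N(\mathcal S,\varepsilon)\le4^{mk}\le(4R/\varepsilon)^{2m}$. □

*Proof of Corollary 8.* The set $\{J\le J(0)\}$ lies in $B_1$, has residual at most $\rho_0$, and contains every global minimizer. Theorem 7(i) shows that it contains exactly one solution $s^\star$.

The iterates from $0$ remain in this set. By (5) and induction on the convex combinations (3), they lie in $\mathcal D$. The choice of $\kappa_0$ and (4) give $\|s_k-s^\star\|\le2g_k/\lambda$, so Lemma 5(iii) applies.

The bound for the square loss is the Cauchy–Schwarz inequality. For cross-entropy, if $p$ is the predicted probability of the correct class, then $|\nabla\ell_i|_1=2(1-p)\le-2\log p=2\ell_i$. □

*Proof of Theorem 10.* The map $\theta\mapsto s_\theta$ is $C^1$ into $H$, because $G'\in H$. Hence
$$j(\theta):=J(s_\theta)=\mathcal L(s_\theta)+\tfrac\lambda2\sum_{a,b}w_aw_bG(z_a-z_b)$$
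is $C^1$. On each bounded box, $j$ is a finite composition of absolute values and analytic functions restricted to compact boxes. It is therefore subanalytic.

We use the Łojasiewicz inequality [5, Theorem 3.1]: near a critical point $\bar\theta$ of a $C^1$ subanalytic function $j$, one has $|j-j(\bar\theta)|^\alpha\le C|\nabla j|$ for some $\alpha\in(0,1)$.

Let $\theta_k=\Theta(s_k)$. By Lemma 5, the cluster set of $(\theta_k)$ is compact, and on it $j=J_\infty$ and $\nabla j=0$. A finite cover of this set yields one exponent $\alpha\in(\frac12,1)$ such that, for large $k$,
$$|j(\theta_k)-J_\infty|^\alpha\le C|\nabla j(\theta_k)|.$$
The points $s_k$ and $s_{\theta_k}=\Phi(s_k)$ lie in $\mathcal K$, at distance $g_k/\lambda$. Therefore
$$|\nabla j(\theta_k)|\le C\|\nabla J(s_{\theta_k})\|\le C'g_k,\qquad |J(s_k)-j(\theta_k)|\le Cg_k^2.$$
For $e_k=J(s_k)-J_\infty$ we obtain $e_k\le C(g_k^{1/\alpha}+g_k^2)$. Hence $e_k^\alpha\le Cg_k$ for large $k$.

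If some $e_k$ vanishes, the iteration is stationary from that step on. Otherwise, concavity and Lemma 5(i) give
$$e_k^{1-\alpha}-e_{k+1}^{1-\alpha}\ge(1-\alpha)e_k^{-\alpha}\frac{\tau g_k^2}{2\lambda}\ge c\|s_{k+1}-s_k\|.$$
Summing gives finite length and $\|s_k-s_\infty\|\le Ce_k^{1-\alpha}$. Finally, $e_k-e_{k+1}\ge ce_k^{2\alpha}$ implies $e_{k+1}^{1-2\alpha}-e_k^{1-2\alpha}\ge c(2\alpha-1)$. Hence $e_k=O(k^{-1/(2\alpha-1)})$. □

*Proof of Theorem 11.* The perturbed objective is $J^\xi(s)=\mathcal L(\xi+s)+\frac\lambda2\|s\|^2$. Put
$$T(\theta,\xi)=\Theta(\xi+s_\theta),\qquad\Psi(\theta,\xi)=\theta-T(\theta,\xi).$$
The maps $\theta\mapsto s_\theta$ and $s\mapsto\Theta(\xi+s)$ are inverse bijections between the zeros of $\Psi(\cdot,\xi)$ and the critical points of $J^\xi$. Call $(\lambda,\xi)$ *regular* if $\partial_\theta\Psi$ is invertible at every zero and distinct critical points have distinct values.

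*Nondegeneracy.* Fix $\lambda$. The function $\sigma_{\rm base}(u)+\xi(u)+s_\theta(u)$ is $C^2$ in $(\theta,\xi,u)$, so $T$ is $C^1$. By the chain rule in the forward and backward passes, a directional derivative of $T$ depends only on the values and slopes of the induced variation of the activation at the $K$ pre-activations.

Given $\dot\theta$, Hermite interpolation provides $\dot\xi\in V$ with the same values and slopes at those points as the variation induced by $\dot\theta$. Then $D\Psi[\dot\theta,-\dot\xi]=\dot\theta$. So $\Psi$ is a submersion, and its zero set is a $C^1$ manifold of dimension $\dim V$. Sard's theorem holds for $C^1$ maps between manifolds of equal dimension. Applied to the projection onto $V$, it shows that for almost every $\xi$, $\partial_\theta\Psi$ is invertible at every zero.

*Distinct values.* The zeros at which $\partial_\theta\Psi$ is invertible are covered by countably many $C^1$ graphs over open subsets of $V$. Let $s^{(1)}(\xi)$ and $s^{(2)}(\xi)$ be two of the resulting branches of critical points. By criticality,
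$$D_\xi\big(J^\xi(s^{(1)})-J^\xi(s^{(2)})\big)[\dot\xi]=-\lambda\langle s^{(1)}-s^{(2)},\dot\xi\rangle.$$
Where the branches differ, their difference is a nonzero combination of kernels at no more than $2K$ distinct points. By Lagrange interpolation, some $\dot\xi\in V$ makes the right side nonzero. The set where the branches differ but have equal values is thus a $C^1$ hypersurface, and so is null. Hence, for each $\lambda$, almost every $\xi$ is regular.

*Finiteness.* The set of nonregular pairs $(\lambda,\xi)$ is definable, hence measurable. By Fubini's theorem, for almost every $\xi$ its section in $\lambda$ is null. A definable subset of $\mathbb R$ is a finite union of points and intervals, so that section is finite. For a regular pair, the zero set of $\Psi(\cdot,\xi)$ is definable and discrete, hence finite [14]. A global minimizer exists and the critical values are distinct, which proves (i).

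*Convergence.* Fix a regular pair and absorb $\xi$ into the base activation. By Lemma 5(ii) and the distinctness of critical values, either iteration converges to a single solution $s^\star$. Put $\theta_k=\Theta(s_k)$ and $\theta^\star=\Theta(s^\star)$. Invertibility of $\partial_\theta\Psi$ at $\theta^\star$ and Lemma 2 give, for large $k$,
$$|\theta_k-\theta^\star|\le C|\Psi(\theta_k)|=C|\Theta(s_k)-\Theta(\Phi(s_k))|\le C'g_k.$$
So $\|s_k-s^\star\|\le g_k/\lambda+\|s_{\theta_k}-s_{\theta^\star}\|=O(g_k)$, and Lemma 5(iii) gives geometric convergence.

The global minimizer has value at most $J(s_0)$, so it equals $s_\theta$ for some $\theta\in\Omega$. For the restarted iteration, density of $(\omega_k)$ then forces $J_\infty=\min J$. This proves (ii) and (iii). □

## Appendix B: A Network Attaining the Cube-Root Law

We prove Theorem 9. The network consists of $m$ blocks, each of which reads the activation at one place and uses the result to shift where it reads it at another. The blocks decouple exactly at the minimum.

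Let $m\ge2$ be even and $h=\zeta/m$. We choose an absolute constant $P\ge8$ sufficiently large, and then an absolute constant $\zeta\le1/(4P)$ sufficiently small. The constants in (7), (8) and step c) are independent of $m$, $P$ and $\zeta$.

*a) A compactly supported kernel combination.* Define $\beta_j$ by
$$\sum_{j=-2}^2\beta_jX^j=(X+X^{-1}-2\cosh h)^2.$$
Then $\beta_{\pm2}=1$, $\beta_0\ge6$ and $\sum_j|\beta_j|\le26$. Put
$$\psi=\sum_j\beta_jG_{jh},\qquad\psi_v=\psi(\cdot-v),\qquad\alpha_v(f)=\sum_j\beta_jf(v+jh).$$
For $s\in H$ we have $\alpha_v(s)=\langle\psi_v,s\rangle$. Since $e^{\pm h}$ are double roots of the defining Laurent polynomial, $\psi$ is supported in $[-2h,2h]$.

By Plancherel's theorem, for $r=0,1$,
$$\|\psi^{(r)}\|^2=\frac{h^{3-2r}}{2\pi}\int_{\mathbb R}\frac{\omega^{2r}(2\cosh h-2\cos\omega)^4}{(h^2+\omega^2)^2}\,d\omega.$$
The integral is bounded above because $2\cosh h-2\cos\omega\le C\min(1,h^2+\omega^2)$. It is bounded below by its part over $[1,2]$. Hence
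$$q:=\|\psi\|\asymp h^{3/2},\qquad\|\psi'\|\asymp h^{1/2},\qquad\gamma_0:=\frac1{q\|\psi'\|}\asymp h^{-2}. \tag{7}$$

Define
$$D(t)=\|\psi_t-\psi\|^2,\qquad\phi(t)=\tfrac12\big(t^2/q^2-\gamma_0^2D(t)\big).$$
Since $D(t)=2q^2-2\alpha_t(\psi)$, the function $D$ is $C^2$, and $D''$ is Lipschitz with an absolute constant. Also $D''(t)=2\langle\psi_t',\psi'\rangle$, so
$$\phi''(t)=\tfrac12\gamma_0^2\|\psi_t'-\psi'\|^2.$$
Thus $\phi$ is even and convex, and $\phi(0)=\phi'(0)=\phi''(0)=0$.

For $0<x<h$ we have $\psi(x-2h)=\frac12(x\cosh x-\sinh x)$, whose third derivative is at least $1$. For $t>0$, the translate $\psi_t$ vanishes on $(-2h,-2h+t)$. Hence $\|\psi_t'-\psi'\|^2\ge\min(|t|,h)$. Integrating the upper and lower bounds on $\phi''$ gives
$$\phi(t)\ge c\gamma_0^2t^2\min(|t|,h),\qquad|\phi^{(r)}(t)|\le C\gamma_0^2|t|^{3-r}\quad(r=0,1,2). \tag{8}$$

Set $\delta=q/\sqrt{5m}$. By (7), $\gamma_0\delta\le C\zeta^{-1/2}$, and $\delta\le h/40$ for small $\zeta$.

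*b) The network.* For $1\le k\le m$ let $u_k=-1-kPh$ and $v_k=kPh$. Take the input $x=0$ and $W_1=0$. For an activation $\sigma$, the network computes
$$t_k=\alpha_{u_k}(\sigma),\qquad F=\frac1m\sum_k\big(\alpha_{v_k+t_k}(\sigma)-\alpha_{v_k}(\sigma)\big).$$
The first hidden layer has the $5m$ pre-activations $u_k+jh$. The second has the $10m$ pre-activations $v_k+jh+t_k$ and $v_k+jh$. All biases have modulus at most $2$, and all absolute row sums are at most $52$.

We treat two cases together, each with a multiplier $\gamma$. In Case I, $\sigma_{\rm base}=0$ and $\gamma_0<\gamma\le2\gamma_0$. In Case II, $\gamma=\gamma_0$ and
$$\sigma_{\rm base}(u)=\frac1{\gamma_0\beta_0}\sum_k\chi\Big(\frac{u-v_k}{\delta}\Big)\phi(u-v_k).$$
Here $0\le\chi\le1$ is a fixed smooth function, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The summands have disjoint supports, so (8) gives $\|\sigma_{\rm base}\|_{C^2}\le C\gamma_0\delta$. Assumption 1 therefore holds with an absolute $A$.

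In both cases $\alpha_{u_k}(\sigma_{\rm base})=\alpha_{v_k}(\sigma_{\rm base})=0$. Under the activation $\sigma_s$ we thus have $t_k=\langle\psi_{u_k},s\rangle$ and
$$mF_s=\sum_kg_k(t_k)+\langle E,s\rangle,$$
where
$$g_k(t)=\alpha_{v_k+t}(\sigma_{\rm base}),\qquad E_k=\psi_{v_k+t_k}-\psi_{v_k},\qquad E=\sum_kE_k.$$

In Case I, $g_k=0$. In Case II, for $|t|\le h/2$ only the central evaluation point can meet the support of $\sigma_{\rm base}$, so $\gamma g_k(t)=\chi(t/\delta)\phi(t)$. In both cases,
$$\gamma|g_k(t)|\le5\phi(2\delta)\le\frac2m\quad\text{for all }t,\qquad\gamma|g_k(t)|\le\frac{\phi(t)}2\le\frac{t^2}{4q^2}\quad\text{for }|t|>\frac h2. \tag{9}$$
The second bound follows from the first by convexity, since $\phi(2\delta)\le(2\delta/|t|)\phi(t)\le\phi(t)/10$.

*c) Exact minimization.* Define
$$Q(s)=\tfrac12\|s\|^2-\gamma mF_s,\qquad f_k(t)=\tfrac12\big(t^2/q^2-\gamma^2D(t)\big)-\gamma g_k(t).$$
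Let $f_k^*$ be the minimum of $f_k$ on $|t|\le Ph/4$. It is nonpositive, since $f_k(0)=0$. For $\mathbf t=(t_1,\dots,t_m)$ put
$$s^{\mathbf t}=\sum_k\frac{t_k}{q^2}\psi_{u_k}+\gamma E.$$
We claim that $Q\ge\sum_kf_k^*$ on all of $H$, with equality at $s^{\mathbf t}$ whenever each $t_k\in[-Ph/4,Ph/4]$ attains $f_k^*$.

Let $s\in H$ and $t_k=\langle\psi_{u_k},s\rangle$. Suppose first that some $|t_k|\ge\frac12$. Then $\|s\|\ge1/(2q)$. By (7), $\gamma\|E\|\le2\gamma mq\le C\zeta/q\le\|s\|/4$ for small $\zeta$. With (9), this gives $Q(s)\ge1/(16q^2)-2>0$ for small $\zeta$.

Now suppose all $|t_k|<\frac12$. The functions $\psi_{u_k}$ have supports disjoint from one another and from that of $E$. They are therefore orthogonal to one another and to $E$. Completing the square gives
$$Q(s)=\tfrac12\|s-s^{\mathbf t}\|^2+\sum_k\Big(\frac{t_k^2}{2q^2}-\gamma g_k(t_k)\Big)-\frac{\gamma^2}2\|E\|^2. \tag{10}$$

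Put $x_k=4|t_k|/(Ph)$. The support of $E_k$ lies within $|t_k|+2h$ of $v_k$. If $l\ne k$, $|t_l|\le|t_k|$ and $\langle E_k,E_l\rangle\ne0$, then $|k-l|Ph<2|t_k|+4h$. Since $P\ge8$, this implies $|k-l|<x_k$. There are at most $2x_k$ such indices $l$, and none if $x_k\le1$. Using $\|E_k\|\le2q$, we obtain
$$\|E\|^2\le\sum_{x_k\le1}D(t_k)+\sum_{x_k>1}4q^2(1+4x_k)\le\sum_{x_k\le1}D(t_k)+20q^2\sum_{x_k>1}x_k^2.$$
By (7), $10\gamma^2q^2x_k^2\le Ct_k^2/(P^2q^2)$, which is at most $t_k^2/(4q^2)$ for large $P$. Together with (9), this shows that each index with $x_k>1$ contributes a nonnegative amount to the resulting lower bound for (10). Hence
$$Q(s)\ge\sum_{x_k\le1}f_k(t_k)\ge\sum_kf_k^*.$$
If all $x_k\le1$, the $E_k$ are orthogonal and $\langle\psi_{u_k},s^{\mathbf t}\rangle=t_k$. Then (10) gives $Q(s^{\mathbf t})=\sum_kf_k(t_k)$, and the claim follows.

To pass from $Q$ to $J_\lambda$, fix a number $F_*$ and take the label $y=F_*+\lambda\gamma m$. Then
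$$J_\lambda(s)=\tfrac12(F_s-F_*)^2+\lambda Q(s)+\text{constant}. \tag{11}$$
Every minimizer of $Q$ with output $F_*$ is therefore a global minimizer of $J_\lambda$. Its residual is $\lambda\gamma m\le C_2\lambda m^3$, with $C_2$ absolute now that $\zeta$ is fixed. If all $|t_k|\le\delta$, then $\phi\ge0$ gives
$$\|s^{\mathbf t}\|^2=\sum_k\big(t_k^2/q^2+\gamma^2D(t_k)\big)\le5m\delta^2/q^2=1.$$
For parts (i) and (ii), take the largest even $m$ with $C_2m^3\le\kappa$. Then $m\asymp\kappa^{1/3}$, and the minimizers just described lie in $\mathcal S_\lambda(1,\rho)$.

*d) Proof of part (i) and of the final assertion.* Work in Case I. Let $0<d\le c_1\delta$, with $c_1$ a small absolute constant, and define $\gamma$ by
$$1-\gamma_0^2/\gamma^2=2q^2\gamma_0^2d.$$
The right side is at most $Cd/h\le\frac34$, so $\gamma_0<\gamma\le2\gamma_0$. All the $f_k$ equal the even function
$$(\gamma/\gamma_0)^2\big(\phi(t)-\gamma_0^2d\,t^2\big).$$
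By (8), the second factor is at most $-c\gamma_0^2d^3$ when $t$ is a small fixed multiple of $d$. Let $t_*>0$ be a minimizer on $[0,Ph/4]$. Since $\phi\ge0$, we get $t_*\ge c'd$. Since the minimum is negative, (8) also gives $\min(t_*,h)\le Cd$. For small $c_1$ it follows that
$$c'd\le t_*\le Cd\le\delta.$$

The $2^m$ points $s^{\mathbf t}$ with $\mathbf t\in\{\pm t_*\}^m$ minimize $Q$ and share the output $F_*=\gamma D(t_*)$. By (11), they are all global minimizers of $J_\lambda$.

Take $d=c_1\delta$. Since $\|s^{\mathbf t}-s^{\mathbf t'}\|\ge|\mathbf t-\mathbf t'|_2/q$, sign vectors differing in at least $m/4$ places give points at distance greater than an absolute $c>0$. By Hoeffding's inequality, a set of diameter at most $c$ contains at most $2^me^{-m/8}$ of the points. Thus $\log\mathcal N(\mathcal M,c)\ge m/8$, which proves (i).

For the final assertion, take $m=2$ and choose $d$ so small that $F_*\le\lambda$. The base network has output $0$, so $\sqrt{2\mathcal L(0)}=y\le C\lambda$. There are at least four global minimizers.

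*e) Proof of part (ii).* In Case II, $f_k=\phi-\gamma g_k$ is nonnegative and vanishes on $[0,\delta]$. So every $s^{\mathbf t}$ with $\mathbf t\in[0,\delta]^m$ minimizes $Q$. Its output is $\frac1m\sum_kU(t_k)$, where $U=\phi/\gamma_0+\gamma_0D$ is continuous and nonnegative, with $U(0)=0$.

Let $U_*=\max_{[0,\delta]}U$. For any choice of the odd coordinates of $\mathbf t$ in $[0,\delta]$, the intermediate value theorem supplies even coordinates in $[0,\delta]$ with $U(t_{2k-1})+U(t_{2k})=U_*$. The resulting points all have output $F_*=U_*/2$, so they belong to $\mathcal M$ by (11).

The map $s\mapsto(\langle\psi_{u_k},s\rangle/q)_{k\text{ odd}}$ is $1$-Lipschitz, and the image of $\mathcal M$ contains the cube $[0,(5m)^{-1/2}]^{m/2}$. The unit ball of $\mathbb R^{m/2}$ has volume at most $(4\pi e/m)^{m/4}$. Comparing volumes gives
$$\mathcal N(\mathcal M,\varepsilon)\ge\big(\sqrt{20\pi e}\;\varepsilon\big)^{-m/2}\ge(14\varepsilon)^{-m/2}.$$
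This completes the proof of Theorem 9. □
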